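# SAMPLE SIZE BOUNDS FOR COMPOUND POISSON AND NEGATIVE BINOMIAL MODELS WITH MANY SUMMANDS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Random events are often recorded only through totals. An insurer may know how many people were injured during a year without knowing how many were injured in each accident. Such a total is a random sum $Y=X_1+\cdots+X_N$, where the $X_i$ are independent, identically distributed and independent of $N$. Following Bakouch and Severini (2009), we call the law of $N$ the event distribution and the law of $X_i$ the compounding distribution. The longer the recording period, the less a total reveals about a single summand.

Estimation of the compounding distribution for a fixed event distribution is well developed. See Buchmann and Grübel (2003) and Gugushvili *et al.* (2020) for Poisson counts, and Bøgsted and Pitts (2010) and Belomestny *et al.* (2024) for general counts. The closest work on a growing mean count $\lambda$ concerns the Poisson case. Duval and Hoffmann (2011) found the limiting information in a one-parameter example. Duval (2014) used Gaussian approximation to show that the model cannot be estimated consistently from $n=o(\lambda)$ totals, and identified regimes in which the totals look Gaussian. These results do not give the required sample size as a function of the number of possible summand values or of the overdispersion of $N$.

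Bakouch and Severini (2009) assume that $X_i\le M$. They equate the probability generating function of $Y$ with its empirical version and solve for the compounding distribution by expanding at $t=0$. They note that a difficulty arises when $\Pr(Y=0)$ is small, and suggest estimating the event parameter from a second-moment assumption instead. However, the expansion itself is undefined unless a zero is observed. It therefore needs a sample size of order at least $1/\Pr(Y=0)$, which is $e^\lambda$ in the Poisson case.

In this paper we determine how much of this cost can be avoided. Let the summands lie in $\{1,\dots,M\}$ with $M\ge3$. Let $N$ be negative binomial with known shape $r\in[1,\infty]$ and unknown mean in $[\lambda/2,\lambda]$, so that $r=1$ is the geometric case and $r=\infty$ the Poisson case. Write $V=\operatorname{Var}N$ and $L=-\log\Pr(Y=0)$, both evaluated at mean $\lambda$. Let $n^*$ be the least sample size at which the compounding distribution can be estimated to a fixed small accuracy in $\ell_1$. We prove that, if $\lambda\to\infty$ while $r$ and $M$ vary arbitrarily subject to $M=o(L)$, then

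$$\log n^*\sim\log\min\left\{\frac1{\Pr(Y=0)},\ \frac{(MV)^M}{\lambda^2}\right\}.\tag{1.1}$$

The first term is the cost of expanding at $t=0$. The second, when it is the smaller, is attained by expanding at $t=1$, which is a method of moments. The main content of (1.1) is the lower bound: no estimator has a smaller exponent than the better of these two.

For Poisson counts with $M=o(\lambda)$, the estimator of Bakouch and Severini thus has the optimal exponent precisely when $M$ is asymptotically at least $\lambda/(2\log\lambda)$. We also show that, for Poisson counts, the condition $M=o(L)$ cannot be replaced by $M\le\alpha L$ for any $\alpha>0$. For fixed $M$ and $r$ we find the exact order of $n^*$. It has a transition at $r=2M-2$, where a third estimator gains a logarithmic factor.

Several tools are borrowed. Moment estimation in these models is classical (e.g., Kemp and Kemp, 1965), and the order $\lambda^{M-2}$ for Poisson counts with fixed $M$ is what Duval's Gaussian approximation suggests. Charlier polynomials are standard in moment-matching lower bounds (Wu and Yang, 2020). Polyanskiy *et al.* (2017) used generating functions in the complex plane to obtain lower bounds for a linear problem.

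Section 2 gives the model and some identities. The estimators are studied in section 3 and the lower bounds in section 4. Section 5 combines them.

## 2. SOME PROPERTIES OF THE MODEL

*Assumption 1*

The $X_i$ take values in $\{1,\dots,M\}$, with $M$ known. The event distribution has generating function $\{1+m(1-t)/r\}^{-r}$, with $r\in[1,\infty]$ known.

*Assumption 2*

A number $\lambda\ge2$ is given. Either (a) the mean $m$ is unknown in $[\lambda/2,\lambda]$, and we put $d=M$; or (b) $m=\lambda$, and we put $d=M-1$. In both cases $d\ge3$.

These assumptions hold throughout. Let $q_j=\Pr(X_i=j)$, $Q(t)=\sum q_jt^j$ and $\nu_j=mq_j$. The generating function $P(t)=\sum p_kt^k$ of $Y$ satisfies

$$P=g^{-r},\qquad g=1-F/r,\qquad F(t)=\sum_{j=1}^M\nu_j(t^j-1).$$

Put

$$\beta=\lambda/r,\qquad V=r\beta(1+\beta),\qquad L=r\log(1+\beta),\qquad b=m/r,\qquad a=b/(1+b).$$

Then $\log\lambda\le L\le\lambda\le V\le2\lambda^2$ and $ra\le\min(r,L)$.

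The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector or of the coefficients of a polynomial. Let $0<\varepsilon\le1/40$. An estimator $\hat q$ based on $n$ independent copies of $Y$ *succeeds* if $\Pr(\|\hat q-q\|>\varepsilon)\le1/4$ for all parameter values allowed by the assumptions. Let $n^*$ be the least $n$ for which some estimator succeeds. It is nondecreasing in $M$.

Formulas are written for finite $r$. In sections 2 and 3, the Poisson case is obtained by replacing each expression by its limit as $r\to\infty$. The information bounds of section 4 have constants free of $r$ and extend to $r=\infty$ by Fatou's lemma. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

For complex $t$, define

$$S(t)=\sum_jq_j|t^j-1|^2,\qquad x(t)=b^2|Q(t)-1|^2+bS(t),\qquad A(t)=\frac{|P(t)|^2}{P(|t|^2)}.$$

The series $P(|t|^2)$ converges when $g(|t|^2)>0$. The function $A$ governs both the upper and the lower bounds.

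*Lemma 2.1*

For every $t$, $|g(t)|^2=g(|t|^2)+x(t)$. If $g(|t|^2)>0$, then $\operatorname{Re}g(t)>1/2$ and

$$A(t)=\left\{1-\frac{x(t)}{|g(t)|^2}\right\}^r=P(0)\left\{\frac{1-aQ(|t|^2)}{|1-aQ(t)|^2}\right\}^r,\tag{2.1}$$

$$A(t)\le\{1+x(t)/4\}^{-r/2},\qquad x(t)\ge b^2S(t)^2/16.\tag{2.2}$$

*Proof:*

Since $S(t)=Q(|t|^2)-2\operatorname{Re}Q(t)+1$, we have

$$2\operatorname{Re}g(t)=1+g(|t|^2)+bS(t).$$

This gives the first two assertions. Equation (2.1) follows, using $g=(1+b)(1-aQ)$.

Put $u=|Q(t)-1|$. The last display also gives $g(|t|^2)+bS\le1+2bu\le1+2\sqrt x$. Hence

$$A^{-1/r}=1+\frac{x}{g(|t|^2)}\ge1+\frac{x}{1+2\sqrt x}\ge(1+x/4)^{1/2},$$

where the last step follows by squaring. If $bS\ge2$, then $bu\ge bS/4$. If $bS<2$, then $x\ge bS\ge b^2S^2/2$. In both cases $x\ge b^2S^2/16$.

## 3. ESTIMATION BY EXPANSION OF THE GENERATING FUNCTION

Let $\hat P(t)=n^{-1}\sum_it^{Y_i}$ and $\hat F=r(1-\hat P^{-1/r})$. Take the Taylor polynomial of $\hat F$ of degree $M$ at a point $t_0\in\{0,1\}$, and let $\hat\nu_j$ be its coefficient of $t^j$, $1\le j\le M$. Replace negative values by zero and normalize to obtain $\hat q$. When this is impossible, let $\hat q$ be a fixed vector. We have

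$$\|\hat q-q\|\le2\|\hat\nu-\nu\|/m\quad\text{whenever }\|\hat\nu-\nu\|<m.\tag{3.1}$$

The choice $t_0=0$ gives the estimator of Bakouch and Severini (2009, section 4), with the truncation and normalization that they recommend. After normalization, it does not depend on how $m$ is estimated.

For $t_0=1$, write $F(t)=\sum_{k=1}^Mc_k(t-1)^k$, and let $\hat c_k$ be the Taylor coefficients of $\hat F$. Under assumption 2(b), we instead determine $\hat c_M$ from $\sum_{k=1}^M(-1)^k\hat c_k=-\lambda$. In both cases,

$$\|\hat\nu-\nu\|\le2^{M+1}\sum_{k=1}^d|\hat c_k-c_k|.\tag{3.2}$$

*Lemma 3.1*

Suppose that $g(|t|^2)>0$, $1/A(t)\le K$ and $|g(t)|\le K'$ for $|t-t_0|\le2\delta$. If $n\ge144K$, then with probability at least $8/9$ the $k$th Taylor coefficient of $\hat F-F$ at $t_0$ has modulus at most $24K'(K/n)^{1/2}\delta^{-k}$ for every $k$.

*Proof:*

The function $\Delta=\hat P/P-1$ is analytic on the disc, and $E|\Delta(t)|^2\le K/n$ there. By Cauchy's formula on the circle of radius $2\delta$,

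$$E\sup_{|t-t_0|\le\delta}|\Delta(t)|^2\le4K/n.$$

Thus, with probability at least $8/9$, $|\Delta|\le6(K/n)^{1/2}\le1/2$ on the smaller disc. When $|\Delta|\le1/2$, the identity $\hat F-F=rg\{1-(1+\Delta)^{-1/r}\}$ gives

$$|\hat F-F|\le4|g\Delta|,\qquad|\hat F-F-g\Delta|\le8|g||\Delta|^2.\tag{3.3}$$

Cauchy's coefficient estimate completes the proof.

*Theorem 3.1*

The expansion at zero succeeds if

$$n\ge C\varepsilon^{-2}e^L\{C(1+\min(r,L)/M)\}^{2M}.$$

If $M\le\min(r,\lambda)$, the expansion at one succeeds if

$$n\ge C\varepsilon^{-2}(CMV)^d/\lambda^2.$$

*Proof:*

For $t_0=0$, put $\ell=\min(r,L)$ and $\delta=M/\{4(M+\ell)\}$. On $|t|\le2\delta$ we have $|Q(t)|\le2\delta$, $Q(|t|^2)\le\delta$ and $|g(t)|\le3m$. By (2.1),

$$1/A(t)\le e^L(1+2a\delta)^{2r}(1-a\delta)^{-r}\le e^{L+6\ell\delta}\le e^{L+3M/2}.$$

The first assertion follows from lemma 3.1 and (3.1).

For $t_0=1$, put $\delta=(MV)^{-1/2}/16$. Since $M\le\min(r,\lambda)$ and $V\ge r\beta^2$, both $M\delta$ and $\beta M\delta$ are at most $1/16$. On $|t-1|\le2\delta$ we have $|t^j-1|\le4M\delta$ for $j\le M$. Therefore

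$$|g(t)-1|\le1/4,\qquad x(t)\le16\beta(1+\beta)M^2\delta^2=M/(16r).$$

It follows that $x/|g|^2\le M/(9r)\le1/9$. By lemma 2.1, $g(|t|^2)>0$ and $1/A(t)\le e^M$. If $n\ge144e^M$, lemma 3.1 gives, with probability at least $8/9$,

$$|\hat c_k-c_k|\le30e^{M/2}n^{-1/2}\{16(MV)^{1/2}\}^k,\qquad1\le k\le d.\tag{3.4}$$

Now apply (3.1) and (3.2).

For fixed $M$ and $r=2d-2$, both bounds have order $\lambda^r$. The next result improves on them by averaging over points between $0$ and $1$.

*Theorem 3.2*

Let $r=2d-2$. There is a constant $C_1$, depending only on $M$, such that, for all large $\lambda$, some estimator succeeds when $n\ge C_1\varepsilon^{-2}\lambda^r/\log\lambda$.

*Proof:*

Constants in this proof depend on $M$. Let $\mathcal D$ be the set of powers of $2$ in $[\lambda^{-1},\lambda^{-1/2}]$. It has at least $c\log\lambda$ elements. By Lagrange interpolation, there are constants $\alpha_1,\dots,\alpha_M$ such that

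$$c_d=\delta^{-d}\sum_{l=1}^M\alpha_lF(1-l\delta)\quad\text{for all }\delta>0.$$

Replace $F$ by $\hat F$ and average over $\delta\in\mathcal D$. Use the result in place of $\hat c_d$ in the expansion at one.

Since $r\ge M$, (3.4) applies. With probability at least $8/9$, the errors in $\hat c_1,\dots,\hat c_{d-1}$ are at most $C\lambda^{d-1}n^{-1/2}=o(\varepsilon\lambda)$.

For $t=1-l\delta$ with $\delta\in\mathcal D$, we have $g(t)\le C\lambda\delta$. For $t,t'\in(0,1)$,

$$0\le\operatorname{Cov}\{\Delta(t),\Delta(t')\}=\frac1n\left\{\frac{P(tt')}{P(t)P(t')}-1\right\}\le\frac{\min\{g(t),g(t')\}^r}{n}.$$

Consequently, $|\Delta|\le1/2$ at all the points used, except with probability $O(\lambda^{r/2}/n)=o(1)$. We may therefore use the linearization in (3.3).

The linear terms $\xi_\delta=\delta^{-d}\sum_l\alpha_l(g\Delta)(1-l\delta)$ have mean zero. For $\delta\le\delta'$,

$$|\operatorname{Cov}(\xi_\delta,\xi_{\delta'})|\le C\lambda^{2d}(\delta/\delta')^{d-1}/n.$$

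Their average thus has variance at most $C\lambda^{2d}/(n\log\lambda)\le C\varepsilon^2\lambda^2/C_1$.

At scale $\delta$, the bound on the remainder in (3.3) contributes an expectation of at most

$$C\lambda^{2d-1}\delta^{d-1}/n\le C\lambda^{2d-2}/n=o(\varepsilon\lambda).$$

For large $C_1$, the result follows from Markov's inequality, (3.1) and (3.2).

## 4. LOWER BOUNDS

### 4.1 *General approach*

Let $h(t)=\sum_{j=0}^Mh_jt^j$ be a real polynomial with $h(1)=0$. Consider a path $\nu_j(s)=\nu_j+s\lambda h_j$, $1\le j\le M$. A dot denotes differentiation in $s$. Then

$$\dot F=\lambda h,\qquad\dot P=\lambda hP/g,$$

and the Fisher information in one observation is $I=\sum_k\dot p_k^2/p_k$.

If a square-integrable random variable $Z$ satisfies $E(Zt^Y)=\dot P(t)$ for $0\le t<1$, then $E(Z\mid Y=k)=\dot p_k/p_k$. Hence

$$I\le EZ^2.\tag{4.1}$$

We use the following form of Le Cam's two-point method (Tsybakov, 2009, chapter 2).

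*Lemma 4.1*

Suppose that the path satisfies assumptions 1 and 2 for $s$ in an interval of length $s_0$. If the compounding distributions at its endpoints are more than $2\varepsilon$ apart, then $n^*\ge(s_0^2\sup_sI)^{-1}$.

*Proof:*

The endpoint laws $p,p'$ satisfy $\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2\le s_0^2\sup I/4$. The total variation distance between the two sample distributions is therefore at most $(ns_0^2\sup I/4)^{1/2}$. A successful estimator forces this distance to be at least $1/2$.

We also need the Charlier polynomials. If $N_1$ is Poisson with mean $\mu$, there are polynomials $\mathsf C_k$ such that

$$E\{\mathsf C_k(N_1)t^{N_1}\}=(t-1)^ke^{\mu(t-1)},\qquad E\,\mathsf C_k(N_1)^2=k!/\mu^k.\tag{4.2}$$

### 4.2 *Lower bound for a fixed support*

Define

$$J=\begin{cases}\lambda^2V^{-d},&r\ge16d,\\[2pt] \lambda^{-r}\displaystyle\int_1^\lambda y^{r+1-2d}\,dy,&r<16d.\end{cases}$$

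*Theorem 4.1*

Let $\lambda\ge16d$. Suppose that $\nu_j\ge\gamma\lambda>0$ for all $j$, that $\|h\|\le1$, and that $(1-t)^d$ divides $h$. Then $I\le CJ$, where $C$ depends only on $M$ and $\gamma$.

Consequently, $n^*\ge c\varepsilon^{-2}/J$, where $c$ depends only on $M$.

*Proof:*

Constants in this proof depend on $M$ and $\gamma$. Let $T$ have the gamma density $\varphi$ with shape $r$ and scale $\beta$. We may write $Y=\sum_jjN_j$, where, given $T$, the $N_j$ are independent Poisson variables with means $T\nu_j/\lambda$. With $G=F/\lambda$,

$$E(t^Y\mid T)=e^{TG(t)},\qquad\dot P=E(The^{TG}).$$

The variable $Z_0=\sum_j(\lambda h_j/\nu_j)(N_j-T\nu_j/\lambda)$ satisfies

$$E(Z_0t^Y\mid T)=The^{TG},\qquad E(Z_0^2\mid T)\le T/\gamma.$$

Next, let $f$ be a polynomial of bounded degree and bounded coefficients that is divisible by $(1-t)^k$. Expanding $f$ in powers of $t-1$ and applying (4.2) to $N_1$ gives a variable $Z_f$ such that

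$$E(Z_ft^Y\mid T)=fe^{TG},\qquad E(Z_f^2\mid T)\le CT^{-k}\quad\text{on }\{T\ge1\}.$$

Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. We repeatedly use the bound $ET^{-k}\le(2/\lambda)^k$ for integers $k\le r/2$.

First suppose that $r\ge\lambda$, so that $V\le2\lambda$. Apply (4.1) to $Z=\{1-\chi(T)\}Z_0+\chi(T)TZ_h$. This gives

$$I\le C\Pr(T\le2)+CET^{2-d}\le C\lambda^{2-d}\le C\lambda^2V^{-d}.$$

Now suppose that $r<\lambda$. Since $G(1)=0$ and $G'(1)\ge\gamma$, we can remove the leading terms of $h$ at $t=1$ one at a time and obtain

$$h=\sum_{k=d}^{2d-1}e_kG^k+f.$$

Here $|e_k|\le C$, and $f$ has bounded degree and coefficients and is divisible by $(1-t)^{2d}$.

Put $w(y)=y\chi(y)\varphi(y)$. For $0\le t<1$, integration by parts gives

$$\int wG^ke^{yG}\,dy=(-1)^k\int w^{(k)}e^{yG}\,dy.$$

Thus (4.1) applies to

$$Z=\{1-\chi(T)\}Z_0+\chi(T)TZ_f+\sum_{k=d}^{2d-1}(-1)^ke_k\frac{w^{(k)}(T)}{\varphi(T)}.$$

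Let $D(y)=\sqrt r+|y/\beta-r|$. From $(\log\varphi)'=(r-1)/y-1/\beta$ we obtain $|(\log\varphi)^{(i)}|\le C(D/y)^i$ for $1\le i<2d$. It follows that $|w^{(k)}|/\varphi\le Cy^{1-k}D^k$ for $y\ge1$, and hence

$$I\le C\Pr(T\le2)+C\sum_{k=d}^{2d-1}E\{T^{2-2k}D(T)^{2k};\,T\ge1\}.\tag{4.3}$$

If $r\ge16d$, use $ED(T)^{4k}\le Cr^{2k}$ and the Cauchy–Schwarz inequality. The $k$th term is at most $C\lambda^2(r/\lambda^2)^k\le C\lambda^2V^{-d}$, since $r<\lambda$ implies $V\le2\lambda^2/r$. Also, $\Pr(T\le2)\le C\lambda^{2-2d}\le C\lambda^2V^{-d}$.

If $r<16d$, then $D(y)\le C(1+y/\lambda)$ and $\varphi(y)\le C\lambda^{-r}y^{r-1}e^{-y/\lambda}$. Hence (4.3) is at most

$$C\lambda^{-r}\left\{1+\int_1^\infty y^{r+1-2d}(1+y/\lambda)^{4d}e^{-y/\lambda}\,dy\right\}\le CJ.$$

This proves the information bound.

For the last assertion, take $h=t^{M-d}\{(1-t)/2\}^d$. Let $q_j^0=|h_j|/2+\gamma$, where $\gamma\ge1/(2M)$ is chosen so that these numbers sum to one. Use the path $\nu_j(s)=\lambda(q_j^0+sh_j)$ for $0\le s\le5\varepsilon$.

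Along this path $\nu_j\ge\gamma\lambda$. The event mean is $\lambda(1-sh_0)$, where $h_0=2^{-M}$ under assumption 2(a) and $h_0=0$ under 2(b). The compounding distribution at $s$ is at distance at least $s(1-2h_0)\ge s/2$ from $q^0$. Lemma 4.1 now applies.

### 4.3 *Lower bound for a growing support*

The constants in theorem 4.1 are not controlled as $M$ grows, so a different argument is needed. Put

$$U(t)=\frac1M\sum_{j=1}^Mt^j,\qquad B(t)=t\left(\frac{1+t}2\right)^{M-1},\qquad h(t)=t\left(\frac{1-t}2\right)^{M-1},$$

and consider the path

$$m=\lambda,\qquad Q=\frac{15U+B}{16}+sh,\qquad|s|\le\frac1{32}.\tag{4.4}$$

The coefficients of $B$ are the $|h_j|$. Hence $q_j\ge15/(16M)$ and $|h_j|\le32q_j$. The mean of $X_i$ is $(M+1)/2$ along the path, and the endpoints are $1/16>2\varepsilon$ apart.

*Theorem 4.2*

For each $\eta\in(0,1)$ there are $M_\eta$ and $C_\eta$ such that, whenever $M_\eta\le M\le\lambda$, the information along (4.4) satisfies

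$$I\le C_\eta^M\lambda^C\,\Omega,\qquad\text{where}\quad\Omega=(MV)^{-(M-1)}+e^{-(1-\eta)L}.$$

*Proof:*

The first two steps bound $|h(t)|^2A(t)$ in the complex plane. The last two convert this into a bound on $I$.

*Step 1: points far from $1$.* We claim that there is $z_0\ge1$, depending on $\eta$, such that for large $M$ every $t$ with $M|t-1|\ge z_0$ satisfies

$$|Q(t)|\le\eta/4\qquad\text{or}\qquad2|Q(t)|\le Q(|t|^2).\tag{4.5}$$

Otherwise there is a sequence of counterexamples with $M\to\infty$, $M|t-1|\to\infty$ and $M\log|t|\to y\in[-\infty,\infty]$.

If $y=-\infty$, then $|Q(t)|\le Q(|t|)\to0$. If $y=\infty$, then $Q(|t|)\to\infty$, and $Q(|t|^2)\ge Q(|t|)^2\ge2|Q(t)|$ eventually.

If $y$ is finite, summing the geometric series shows that $U(t)\to0$, while $B(|t|)\to e^{y/2}$. Therefore

$$\limsup2|Q(t)|\le\frac3{16}e^{y/2},\qquad\liminf Q(|t|^2)\ge\frac{15}{16}\int_0^1e^{2yu}\,du\ge\frac{15}{64}e^{y/2}.$$

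The last inequality follows by integrating over $[0,1/4]$ if $y\le0$, and over $[1/4,1]$ otherwise. Each case gives a contradiction, which proves (4.5).

Now let $g(|t|^2)>0$ and apply (2.1). Under the second alternative in (4.5), $|1-aQ(t)|^2\ge1-aQ(|t|^2)$, so $A(t)\le e^{-L}$. Under the first,

$$A(t)\le e^{-L}(1-a\eta/4)^{-2r}\le e^{-(1-\eta)L}.$$

Since $|h(t)|^2\le B(|t|^2)\le32Q(|t|^2)$, we obtain

$$|h(t)|^2A(t)\le32Q(|t|^2)e^{-(1-\eta)L}.$$

*Step 2: points near $1$.* Let $z=M|t-1|\le z_0$ and $g(|t|^2)>0$, with $M\ge4z_0$. Constants in this step depend on $\eta$.

If $j|t-1|\le1/2$, then $|t^j-1-j(t-1)|\le j|t-1|/2$. Summing over $j\le M/(2z_0)$ gives $S(t)\ge cz^2$. If $z\le1/2$, the same inequality holds for every $j\le M$ and gives $|Q(t)-1|\ge z/4$. If $z>1/2$, then (2.2) gives $x(t)\ge c\beta^2z^2$. In either case $x(t)\ge c\beta(1+\beta)z^2=cVz^2/r$. By (2.2),

$$|h(t)|^2A(t)\le4\left(\frac z{2M}\right)^{2(M-1)}\left(1+\frac{cVz^2}r\right)^{-r/2}.$$

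If $r\ge2(M-1)$, monotonicity in $r$ shows that the last factor is at most $\{2M/(cVz^2)\}^{M-1}$. The right side is then at most $C_\eta^M(MV)^{-(M-1)}$.

If $r<2(M-1)$, use $1+c\beta(1+\beta)z^2\ge c'(1+\beta)^2z^2$, which holds because $z\le z_0$. The last factor is at most $C_\eta^Mz^{-r}e^{-L}$, and the right side is at most $C_\eta^Me^{-L}$.

Combining steps 1 and 2 with $|g(t)|\ge1/2$, we have

$$\frac{|\dot P(t)|^2}{P(|t|^2)}\le C_\eta^M\lambda^2\{1+Q(|t|^2)\}\,\Omega\qquad\text{whenever }g(|t|^2)>0.\tag{4.6}$$

*Step 3: a lower bound on $p_k$.* For $\rho>0$ with $g(\rho)>0$, consider the tilted law $p_k\rho^k/P(\rho)$. It is again the law of a random sum. Its event distribution is negative binomial with shape $r$ and mean

$$m_\rho=\frac{raQ(\rho)}{1-aQ(\rho)},$$

and its summands lie in $\{1,\dots,M\}$, with some mean $\theta_\rho$. The tilted mean $\mu(\rho)=m_\rho\theta_\rho$ is continuous and tends to infinity as $\rho$ approaches the positive root of $g$.

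Put $k_0=\mu(1/4)+9M$. Given an integer $k\ge k_0$, choose $\rho\ge1/4$ with $\mu(\rho)=k-9M$. We claim that

$$Q(\rho)\le2k,\qquad p_k\ge c\,4^{-17M}(Mk)^{-19}P(\rho)\rho^{-k}.\tag{4.7}$$

Since $ra=\lambda/(1+\beta)\ge1/2$, we have $c/M\le Q(\rho)/2\le m_\rho\le k-9M$. This proves the first inequality.

For the second, we first work under the tilted law. The probabilities $\pi_i=i\Pr(N=i)/m_\rho$, $i\ge1$, satisfy $\pi_{i+1}/\pi_i=aQ(\rho)(r+i)/i$. They therefore have a mode at $i_0=\lfloor m_\rho\rfloor+1\le k$. Their mean is at most $1+2m_\rho\le3k$, so Markov's inequality gives $\pi_{i_0}\ge1/(12k)$. It follows that

$$\Pr(N=i_0)\ge c/(Mk).$$

Given $N=i_0$, the sum has mean $i_0\theta_\rho\in[k-9M,k-8M]$ and standard deviation $\tau\le M\sqrt k$. If $\tau\le4M$, it lies within $8M$ of its mean with probability at least $3/4$, by Chebyshev's inequality.

If $\tau>4M$, we use the Berry–Esseen theorem, which holds with constant $1$ (van Beek, 1972). It bounds the uniform error of the normal approximation by the third absolute central moment of a summand divided by $\tau$ times its variance, and hence by $M/\tau$. The probability of lying within $8M$ of the mean is then at least

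$$2\Phi(8M/\tau)-1-2M/\tau\ge M/\tau\ge k^{-1/2},$$

where $\Phi$ is the standard normal distribution function and we used $2\Phi(y)-1\ge0.47y$ on $[0,2]$.

In both cases, some integer $k'\ge0$ in $[k-17M,k]$ has tilted probability at least $c(Mk)^{-2}$. That is,

$$p_{k'}\ge c(Mk)^{-2}P(\rho)\rho^{-k'}.$$

Returning to the original law, the identity $P'=aQP'+raQ'P$, which underlies the recursion of Panjer (1981), gives

$$p_i\ge\frac{ra\,q_j}{i}\,p_{i-j}\ge\frac{c}{Mk}\,p_{i-j},\qquad1\le j\le M,\quad j\le i\le k.$$

At most 17 such steps lead from $k'$ to $k$. Since $\rho^{k-k'}\ge4^{-17M}$, this proves (4.7).

*Step 4: summation.* Cauchy's estimate on $|t|=\sqrt\rho$ gives $\dot p_k^2\le\rho^{-k}\max|\dot P(t)|^2$. By (4.6) and (4.7),

$$\sum_{k_0\le k\le\lambda^4}\dot p_k^2/p_k\le C_\eta^M\lambda^C\,\Omega.$$

For the remaining terms, note that the score based on the individual summands is $\sum_{i\le N}h_{X_i}/q_{X_i}$. Its modulus is at most $32Y$, so $\dot p_k^2/p_k\le32^2k^2p_k$.

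Evaluating the generating function of $N$ at $1+1/(2\lambda)$ gives $\Pr(N\ge i)\le2e^{-i/(3\lambda)}$. As $Y\le\lambda N$, the terms with $k>\lambda^4$ contribute at most

$$C\lambda^2E(N^2;N>\lambda^3)\le C\lambda^5e^{-\lambda^2/6}\le C\lambda^5e^{-L}.$$

Finally, $ra\le L$ implies $\log P(1/4)\le-L+2LQ(1/2)$ and $\mu(1/4)\le2LQ(1/2)$. Therefore

$$\Pr(Y<k_0)\le4^{k_0}P(1/4)\le4^{9M}\exp[-L\{1-5Q(1/2)\}].$$

For large $M$, $Q(1/2)\le1/M+(3/4)^{M-1}\le\eta/5$. The terms with $k<k_0$ and $k\le\lambda^4$ thus contribute at most $C\lambda^84^{9M}e^{-(1-\eta)L}$. This completes the proof.

## 5. THE OPTIMAL SAMPLE SIZE

### 5.1 *General result*

Put $H=d\log(MV)-2\log\lambda$. The following theorem contains (1.1).

*Theorem 5.1*

Let assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/40]$. Let $\lambda\to\infty$, with $r$ and $M$ depending on $\lambda$ in any way such that $M=o(L)$. Then

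$$\log n^*=\{1+o(1)\}\min(L,H).$$

This exponent is attained by the expansion at zero when $L\le H$, and by the expansion at one otherwise.

*Proof:*

Since $d\ge3$, we have $H\ge(d/3)\log\lambda$. In particular, $M=o(H)$.

By theorem 3.1, the expansion at zero succeeds with

$$\log n=L+O\{M\log(2+L/M)\}=\{1+o(1)\}L.$$

If $r<M\le d+1$, then $V\le2\lambda^2$ gives

$$L=r\log(V/\lambda)\le d\log V-(d-1)\log\lambda+\log2\le H.$$

Thus $H<L$ implies $r\ge M$. As $M\le\lambda$ eventually, the expansion at one then succeeds with $\log n=H+O(M)$.

For the lower bound, passing to subsequences leaves three cases.

(i) $M$ is constant. If $r\ge16d$, then $J\le Ce^{-H}$, with $C$ depending on $M$. If $r<16d$, then

$$J\le(\lambda^{-r}+\lambda^{2-2d})\log\lambda\le C(e^{-L}+e^{-H})\log\lambda.$$

Theorem 4.1 gives the result, because $\min(L,H)\ge\log\lambda$.

(ii) $M\to\infty$ and $L/\log\lambda\to\infty$. For each $\eta$, theorem 4.2 and lemma 4.1 give

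$$\log n^*\ge\min\{(M-1)\log(MV),\,(1-\eta)L\}-O(M+\log\lambda).$$

The first term in the minimum is $\{1+o(1)\}H$, and the error is $o\{\min(L,H)\}$. Now let $\eta\to0$.

(iii) $M\to\infty$ and $L/\log\lambda$ is bounded. Choose a fixed support size $M'$ so large that the corresponding value of $H$ exceeds $L$. Case (i) and the monotonicity of $n^*$ in $M$ give $\log n^*\ge\{1-o(1)\}L$.

### 5.2 *The compound Poisson model*

The expansion at zero requires $n\ge(3/4)e^L$, since otherwise no zero is observed with probability greater than $1/4$ when $m=\lambda$. When $M=o(L)$, its exponent is therefore exactly $L$.

*Corollary 5.1*

Let $r=\infty$, $M=o(\lambda)$ and $\varepsilon$ be fixed. Then

$$\log n^*\sim\min\{\lambda,\ (d-2)\log\lambda+d\log M\}.$$

The estimator of Bakouch and Severini has the optimal exponent if and only if $\liminf M\log\lambda/\lambda\ge1/2$.

*Proof:*

Here $L=V=\lambda$, so the first assertion is theorem 5.1. Eventually $H\le2M\log\lambda$, and $H\sim2M\log\lambda$ whenever $M\ge c\lambda/\log\lambda$. Hence $\liminf H/\lambda\ge1$ is equivalent to the stated condition.

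The next result shows that the restriction on $M$ is needed.

*Theorem 5.2*

Let $r=\infty$ and $M=\lfloor\alpha\lambda\rfloor$, where $0<\alpha\le1/2$ and $\varepsilon$ are fixed. Then

$$\liminf\lambda^{-1}\log n^*\ge1+\alpha\log4-2\varepsilon.$$

In particular, the formula of theorem 5.1 fails if $\varepsilon<\alpha\log2$.

*Proof:*

Put $M'=\lfloor\lambda/\sqrt{\log\lambda}\rfloor$, $k=M-M'$ and $\lambda'=(1-\alpha-2\varepsilon)\lambda$. Let $h=t\{(1-t)/2\}^{M-1}$, and let $Y$ be the sum of three independent variables:

- $Y'$ is the compound Poisson variable (4.4) at $s=0$, with $(\lambda',M')$ in place of $(\lambda,M)$;
- $Y''$ is Poisson with mean $\alpha\lambda$;
- $Y'''$ is compound Poisson with $\nu_j=\lambda(2\varepsilon|h_j|+sh_j)$, where $|s|\le2\varepsilon$.

The total event mean is $\lambda$, the endpoints of this path are $4\varepsilon$ apart, and $\dot P=\lambda hP$.

Let $Z'$ be the score of $Y'$ along its own path (4.4). Since $M'=o(\lambda)$ and $M'\log(M'\lambda')/\lambda\to\infty$, theorem 4.2 gives $EZ'^2\le\exp\{-\lambda'+o(\lambda)\}$. By independence and (4.2), we may apply (4.1) to

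$$Z=(\lambda/\lambda')\,Z'\,(-1/2)^k\,\mathsf C_k(Y'').$$

Using $k\sim\alpha\lambda$ and Stirling's formula,

$$I\le e^{-\lambda'+o(\lambda)}\frac{k!}{(4\alpha\lambda)^k}=\exp\{-\lambda'-\alpha\lambda\log(4e)+o(\lambda)\}.$$

Lemma 4.1 completes the proof.

### 5.3 *Exact orders for a fixed support*

*Theorem 5.3*

Let assumptions 1 and 2 hold with $M$ and $r$ fixed. As $\lambda\to\infty$, uniformly in $0<\varepsilon\le1/40$,

$$\varepsilon^2n^*\asymp\begin{cases}\lambda^r,&1\le r<2d-2,\\ \lambda^r/\log\lambda,&r=2d-2,\\ \lambda^{2d-2},&2d-2<r<\infty,\\ \lambda^{d-2},&r=\infty.\end{cases}$$

*Proof:*

In each case the stated order is that of $1/J$, so the lower bound is theorem 4.1. The first upper bound comes from the expansion at zero, and the second from theorem 3.2. The last two come from the expansion at one, which applies because $2d-2\ge M$.

Thus, for fixed $M$ and $r$, the estimator of Bakouch and Severini has the optimal order if and only if $r<2d-2$. This includes their geometric model, for which $n^*\asymp\lambda/\varepsilon^2$. The difficulty is not monotone in the dispersion of $N$. For $d\ge4$, geometric counts require fewer observations than Poisson counts, while counts with large finite $r$ require more than either.

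*Remark 5.1.*

A second-moment assumption on the summands gives only a limited gain. Fix $r$ and $M\ge4$. Suppose that $\operatorname{Var}X_i=W(EX_i)$ for a known function $W$, and that some $q$ with all $q_j>0$ satisfies this relation.

Moving from $q$ in the direction $t(1-t)^{M-1}$ changes none of $m$, $EX_i$ and $\operatorname{Var}X_i$. Theorem 4.1 and lemma 4.1 therefore give the lower bound of theorem 5.3 with $d=M-1$, for all small $\varepsilon$ and with a constant depending on $q$. Compared with assumption 2(a), knowledge of $W$ reduces the order of the required sample size by at most one factor of $V$.

*Remark 5.2.*

We have not determined the exact exponent when $M$ is of order $L$ or larger. The results also do not cover $r<1$ or other families of event distributions.

## SUMMARY

*Sample size bounds for compound Poisson and negative binomial models with many summands*

We study how many observations of a random sum $Y$ are needed to estimate the law of its summands to a fixed small $\ell_1$ accuracy. The summands lie in $\{1,\dots,M\}$ with $M\ge3$. Their number is Poisson, or negative binomial with known shape $r\ge1$, and has an unknown mean in $[\lambda/2,\lambda]$. Let $V$ be its variance and $p_0=\Pr(Y=0)$, both evaluated at mean $\lambda$. If $\lambda\to\infty$ and $M=o\{\log(1/p_0)\}$, the logarithm of the optimal sample size is asymptotic to that of $\min\{1/p_0,\,(MV)^M/\lambda^2\}$. For Poisson counts with $M=o(\lambda)$, the estimator of Bakouch and Severini has the optimal exponent exactly when $M$ is asymptotically at least $\lambda/(2\log\lambda)$. For fixed $M$ and $r$ we obtain the exact order of the sample size, which has a transition at $r=2M-2$.
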